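\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{subproperty}[theorem]{Subproperty}
\newenvironment{grp}{\begin{center}\begin{tabular}{l}}{\end{tabular}\end{center}}

\newcommand{\ucv}{\mathrm{UCV}}
\newcommand{\uveq}{\mathrm{UV}^{=}}
\newcommand{\uvlin}{\mathrm{UV}^{\mathrm{lin}}}
\newcommand{\uvc}{\mathrm{UV}^{\#}}
\newcommand{\uvpa}{\mathrm{UV}^{\mathrm{PA}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\rk}{\mathrm{rank}}
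\newcommand{\val}{\mathrm{val}}
\newcommand{\nm}[1]{\mathit{#1}}

\title{Logical Queries over Unary Views with Equality and Counting:\\
Bounded Models and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study satisfiability for queries that see a database only through unary
views, and that may compare and count the elements of these views. Bailey, Dong
and To proved a doubly exponential bounded model property for equality-free
first order queries over unary conjunctive views, and conjectured that equality
can be added outside the views without losing decidability. Our main result
strengthens their theorem. The bounded model can be made to retain any given
finite set of elements, at a cost polynomial in the size of that set when the
views are fixed. This holds for views defined in monadic Datalog with stratified
negation of views and without inequality. We deduce the conjecture: with
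equality, satisfiability is finitely controllable and 2-EXPTIME-complete. Over
finite databases, the problem is 2-NEXPTIME-complete when linear constraints on
counting terms are added, and 3-NEXPTIME-complete with full Presburger
arithmetic. We also show that every database can be replaced by one of triply
exponential size in which no Boolean combination of the views grows or becomes
empty, and that three exponentials are necessary.
\end{abstract}

\noindent\textbf{Keywords:} satisfiability, unary view, conjunctive query,
monadic Datalog, bounded model property, counting, Presburger arithmetic.

\section{Introduction}

In many information systems the stored relations are hidden, and queries and
constraints are phrased over views. Such a constraint may be consistent as a
statement about the views and yet hold in no database, because the view
definitions restrict which view instances can arise.

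Bailey, Dong and To \cite{BDT} showed that this kind of satisfiability is
decidable for their language $\ucv$, which is equality-free first order logic
over unary conjunctive views. Their main theorem gives every satisfiable query a
model of doubly exponential size, and places satisfiability in 2-NEXPTIME. The
language was later subsumed by the unary negation and guarded negation fragments
\cite{tCS,BtCS}, both of which are 2-EXPTIME-complete. None of these logics can
compare the sizes of two views. In this paper we prove a bounded model theorem
that keeps sizes under control, and use it to determine the cost of equality,
counting and arithmetic over unary views.

\subsection{Informal Statement of the Problem}

The following views describe a database of companies. The first two are
conjunctive, the third is recursive, and the fourth negates an earlier view.
\begin{grp}
$\nm{Sup}(x)\leftarrow \nm{supplies}(x,y),\nm{part}(y)$\\
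$\nm{Cyc}(x)\leftarrow \nm{owns}(x,y),\nm{owns}(y,z),\nm{owns}(z,x)$\\
$\nm{Dep}(x)\leftarrow \nm{Cyc}(x)$\qquad
$\nm{Dep}(x)\leftarrow \nm{owns}(y,x),\nm{Dep}(y)$\\
$\nm{Ind}(x)\leftarrow \nm{Sup}(x),\neg \nm{Dep}(x)$
\end{grp}
We wish to reason about queries such as
\[
\forall x,y\,(\nm{Ind}(x)\wedge\nm{Ind}(y)\rightarrow x=y)
\qquad\text{and}\qquad
\#x.\nm{Sup}(x)\le 2\cdot\#x.\nm{Ind}(x).
\]
The first says that there is at most one independent supplier, and the second
that at least half of the suppliers are independent. The problem is to decide
whether some database makes a given query true.

Both examples bound the size of a view from above, and this is the source of the
difficulty. The construction in \cite{BDT} avoids unwanted matches of view
bodies by making many copies of each element. We need a construction that leaves
some elements uncopied, and we need to know how much those elements cost.

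\subsection{Contributions}

Our views are unary and are defined by possibly recursive rules. Rule bodies may
negate views in a stratified way, but contain neither inequalities nor negated
base relations. Base relations may have any arity. The \emph{type} of an element
is the set of views containing it, and a \emph{class} consists of all elements
of one type.

The main result, Theorem~\ref{th:main}, says that any structure with a
distinguished finite subset $X$ can be replaced by one with at most $(|X|+2)^E$
elements. The elements of $X$ keep their types, and the same types as before
occur outside $X$. The exponent $E$ is singly exponential in the size of the view
definitions. The main theorem of \cite{BDT} is the case of conjunctive views and
$X=\emptyset$. We draw the following consequences and prove matching lower
bounds.

\begin{itemize}
\item With equality outside the views, a satisfiable query of size $n$ whose
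rules have length at most $m$ has a model of size $2^{n^{O(m)}}$. This is optimal
up to the constant in $O(m)$, and it proves the conjecture in
\cite[Section~9]{BDT}. Satisfiability is 2-EXPTIME-complete, and over finite
databases it remains so with linear constraints on the sizes of views.
\item With linear constraints on arbitrary counting terms $\#y.\psi$, finite
satisfiability is 2-NEXPTIME-complete and doubly exponential models suffice.
With quantification over natural numbers as well, it is 3-NEXPTIME-complete.
\item Every structure can be replaced by one with the same non-empty classes,
none of them larger than before, and of size triply exponential in the view
definitions. Three exponentials are necessary. For the guarded fragment the
corresponding bound is non-elementary \cite{LM}.
\end{itemize}

All lower bounds hold for conjunctive views. Our construction builds on
techniques from description logics and graph homomorphisms, which are credited
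where they are used and in Section~\ref{sec:related}.

\subsection{Paper Outline}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:def} introduces the
query languages. Section~\ref{sec:main} proves the main theorem.
Section~\ref{sec:count} applies it to counting and arithmetic, and
Section~\ref{sec:lower} gives the lower bounds. Applications follow in
Section~\ref{sec:app}, related work in Section~\ref{sec:related}, and a summary
in Section~\ref{sec:summary}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Structures}

A vocabulary $\sigma$ is a finite set of relation symbols of positive arity. A
structure $\bA$ has universe $A$, and we call $R(\bar a)$ a \emph{tuple} of $\bA$
if $\bar a\in R^{\bA}$. Models are non-empty. Substructures need not be induced.
We write $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. The \emph{support} of a
vector is the set of its non-zero coordinates.

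\subsection{Views}

A \emph{view set} $\cV$ is a finite non-empty set of unary symbols outside
$\sigma$, together with finitely many rules $V(x)\leftarrow\beta$. The body
$\beta$ is a finite set of \emph{literals} in which $x$ occurs. A literal is a
$\sigma$-atom $R(\bar y)$, or a view literal $W(y)$ or $\neg W(y)$ with
$W\in\cV$. The rules must be \emph{stratified}: the views are arranged in strata
so that no rule mentions a view above its head, and every negated view lies
strictly below the head. As usual, the strata are evaluated in order, each as a
least fixed point, with variables ranging over the universe. A view is
\emph{conjunctive} if it has one rule and that rule has no view literals. These
are the views of \cite{BDT}.

The \emph{length} of a rule is the number of variable occurrences in its body. We
take $\sigma$ to consist of the relation symbols used in the rules. Throughout,
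$m\ge1$ is the maximum length of a rule, and
\[
N=|\cV|,\qquad p=|\sigma|,\qquad s=N+m+p,\qquad E=13\,s^{2m+4}.
\]

Let $T$ be the set of subsets of $\cV$. The \emph{type} $\tp_{\bA}(a)\in T$ of an
element is the set of views that contain it. The \emph{class} of $t\in T$ is the
set of elements of type $t$. The \emph{census} of $\bA$ is the vector, indexed by
$T$, of the cardinalities of the classes.

\subsection{Labelled structures}

While building a structure we record the type that each element is meant to have.
A \emph{labelled structure} is a structure $\bA$ with a map
$\lambda\colon A\to T$. Homomorphisms between labelled structures must preserve
labels. A \emph{match} of a set of literals is an assignment $h$ to its variables
that sends $\sigma$-atoms to tuples, and has $W\in\lambda(h(y))$ for each literal
$W(y)$ and $W\notin\lambda(h(y))$ for each literal $\neg W(y)$.

The \emph{violation} of a rule $V(x)\leftarrow\beta$ is the set
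$\beta\cup\{\neg V(x)\}$. A labelled structure is \emph{saturated} if no
violation has a match. A \emph{derivation} of a pair $(V,a)$ is a finite tree,
consisting of a rule $V(x)\leftarrow\beta$, a match $h$ of $\beta$ with $h(x)=a$,
and a derivation of $(W,h(y))$ for each positive view literal $W(y)\in\beta$. A
labelled structure is \emph{justified} if $(V,a)$ has a derivation whenever
$V\in\lambda(a)$.

Homomorphisms carry matches to matches and derivations to derivations. Hence a
labelled structure that maps into a saturated one is saturated, and a homomorphic
image of a justified one is justified.

\begin{lemma}\label{lm:labels}
A labelled structure has $\lambda=\tp_{\bA}$ iff it is saturated and justified.
\end{lemma}
\begin{proof}
The true types satisfy the rules. They are justified because bodies are finite,
so that every member of a least fixed point enters it at a finite stage. For the
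converse, suppose that $\lambda$ is correct below some stratum. By saturation,
the sets that $\lambda$ assigns to the views of this stratum are closed under its
rules, so they contain the least fixed point. By induction on derivations, they
are also contained in it.
\end{proof}

Enlarging a non-empty class is always possible.

\begin{lemma}[Cloning]\label{lm:clone}
Let $v$ be the census of a structure $\bA$. Every vector of cardinals $v'\ge v$
with the same support as $v$ is the census of a structure.
\end{lemma}
\begin{proof}
Choose a surjection $f\colon A'\to A$ under which the class of $t$ has $v'_t$
preimages. Let $R(\bar a)$ be a tuple of $\bA'$ iff $R(f(\bar a))$ is a tuple of
$\bA$, and label $a$ by $\tp_{\bA}(f(a))$. Then $\bA'$ is saturated, since $f$ is
a homomorphism. Every right inverse of $f$ is a homomorphism too, and each
element of $A'$ is in the image of one, so $\bA'$ is justified. Now apply
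Lemma~\ref{lm:labels}.
\end{proof}

\section{Definition of Unary View Logics with Equality and Counting}
\label{sec:def}

We consider four languages, each containing the previous one. Integers are
written in binary.

\begin{enumerate}
\item $\uveq$ is built from atoms $V(x)$ and $x=y$ using $\neg$, $\wedge$ and the
quantifiers $\exists^{\ge k}x$. These include $\exists x$.
\item $\uvlin$ adds atoms $\tau\le0$ and $\tau\equiv0\pmod k$, where $k\ge1$ and
$\tau=k_0+k_1\tau_1+\dots+k_r\tau_r$ has integer coefficients. Each $\tau_i$ is
the size $\#y.V(y)$ of a view.
\item $\uvc$ lets $\tau_i$ be any \emph{counting term} $\#y.\psi$, which denotes
the number of elements $y$ satisfying $\psi$. The formula $\psi$ may have further
free variables and may itself contain counting terms.
\item $\uvpa$ also lets $\tau_i$ be a number variable $z$, and adds quantifiers
$\exists z$ ranging over $\NN$. Counting terms still count elements, never
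numbers.
\end{enumerate}

The language $\ucv$ is the part of $\uveq$ with conjunctive views, no equality
and only ordinary quantifiers. We interpret $\uveq$ over all structures, and the
other three languages over \emph{finite} structures. Free variables can be
quantified away, so we consider only sentences. The \emph{size} $n$ of a sentence
is the number of symbols in it and in its view definitions. Thus $s\le n$ and
$|T|\le2^n$.

Fix an assignment to at most $n$ element variables. Its \emph{shape} $\gamma$
records the type of each value and which values are equal. Let $\gamma_t$ be the
number of distinct values of type $t$. If the census is $v$, then a further
variable can take one of the old values, or one of $v_t-\gamma_t$ new values of
type $t$. This gives the following familiar fact about monadic logic.

\begin{lemma}\label{lm:threshold}
The truth of a $\uveq$ sentence of size $n$ in a structure with census $v$ depends
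only on the numbers $\min(v_t,\theta)$, where $\theta=2^n+n$. The truth of a
$\ucv$ sentence depends only on the support of $v$.
\end{lemma}
\begin{proof}
Take two structures that agree on these numbers. We show by induction that
assignments of equal shape satisfy the same subformulas. Consider
$\exists^{\ge k}y\,\psi$. In both structures, $\psi$ holds for corresponding old
values and for the new values of the same types. Either each of these types has
equally many new values on the two sides, or one of them has at least $2^n\ge k$
on both. For $\ucv$, the same induction applies to assignments with equal types.
\end{proof}

\section{Bounded Models for Unary Views}\label{sec:main}

We now state the main theorem. It makes no reference to a query language.

\begin{theorem}\label{th:main}
Let $\cV$ be a view set, let $\bI$ be a finite or infinite structure, and let
$X\subseteq I$ be finite. There is a structure $\bJ$ with $X\subseteq J$ such
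that
\begin{enumerate}
\item $\tp_{\bJ}(a)=\tp_{\bI}(a)$ for every $a\in X$;
\item $\tp_{\bJ}(J\setminus X)=\tp_{\bI}(I\setminus X)$; and
\item $|J|\le(|X|+2)^E$, where $E=13\,s^{2m+4}$.
\end{enumerate}
\end{theorem}

We give some consequences before the proof. By (1) and (2), the two structures
have the same non-empty classes, and a class of $\bI$ contained in $X$ is
preserved exactly. There are only $(2mp)^{O(m)}$ inequivalent conjunctive views
of length at most $m$. So $X=\emptyset$ gives the bound
$\exp_2(O(m^2\log(2mp)))$ for $\ucv$, which yields \cite[Theorem~4.1]{BDT}.
Taking $X$ to be the union of the small classes accommodates equality.

\begin{corollary}\label{cor:eq}
A satisfiable $\uveq$ sentence of size $n$ has a model with at most
$2^{O(nE)}\le2^{n^{O(m)}}$ elements. Hence $\uveq$ is finitely controllable
(satisfiable sentences have finite models) and its satisfiability problem is
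decidable.
\end{corollary}
\begin{proof}
Given a model, let $X$ be the union of its classes with fewer than $\theta$
elements, so that $|X|\le2^n\theta$. Apply Theorem~\ref{th:main}, and use
Lemma~\ref{lm:clone} to bring each of the other classes up to $\theta$ elements
where necessary. The result is a model by Lemma~\ref{lm:threshold}.
\end{proof}

A more careful choice of $X$ ensures that no class grows. The iteration below is
the one that Lutz and Mani\`ere use for the guarded fragment \cite[Lemma~2]{LM}.
It stays elementary here because each round costs only a polynomial.

\begin{theorem}\label{th:shrink}
For every view set and every structure $\bI$ there is a structure $\bJ$ with the
same non-empty classes, none larger than in $\bI$, such that
\[
|J|\le 2^{(E+1)^{2^N+1}}\le\exp_3(N+O(\log s)).
\]
\end{theorem}
\begin{proof}
Let $X_0=\emptyset$. Given $X_i$, obtain $\bJ_i$ from Theorem~\ref{th:main}, and
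stop if no class is larger in $\bJ_i$ than in $\bI$. Otherwise some class of
$\bI$ has fewer than $|J_i|$ elements and is not contained in $X_i$. Add it to
$X_i$ to form $X_{i+1}$. Then $|X_{i+1}|+2\le(|X_i|+2)^{E+1}$. No class is added
twice, so we stop at some $i\le2^N$, and $|J_i|\le2^{(E+1)^{i+1}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Label $\bI$ by its types, and put
\[
Q=\tp_{\bI}(I\setminus X),\qquad d=(N+1)m\le s^2 .
\]
Every labelled structure in this proof contains $X$ with these labels, and every
homomorphism is the identity on $X$. Elements outside $X$ are called
\emph{free}. Two distinct free elements are \emph{neighbours} if they occur in a
common tuple. Distances refer to this graph, so paths never pass through $X$.

The construction has three procedures:
\[
\bI\ \xrightarrow{\ \texttt{unravel}\ }\ \bA\
\xrightarrow{\ \texttt{fold}\ }\ \bJ\ \subseteq\ \bU,
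\qquad\text{where $\bU$ is produced by \texttt{build}.}
\]
The first gives a justified structure $\bA$ whose free elements have bounded
degree. The structure $\bU$ is small and saturated. Folding $\bA$ into $\bU$
gives a structure with both properties. We describe the procedures first and
verify them afterwards.

\medskip\noindent\emph{The procedure \texttt{unravel}.}
We construct $\bA$ together with a homomorphism $\pi\colon\bA\to\bI$, which sends
each copy to its original and determines its label. Begin with $X$ and, for each
$t\in Q$, a fresh copy of one element of $I\setminus X$ of type $t$. There are no
tuples yet.

For each element $a$, including those created later, and each $V\in\lambda(a)$,
do the following once. Choose a derivation of $(V,\pi(a))$ in $\bI$ of least
height, and let $h$ be the match at its root. Among the values of $h$, replace
$\pi(a)$ by $a$, keep the elements of $X$, and replace every other value by a
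fresh copy. (If $\pi(a)\in X$ then $a=\pi(a)$, so this is consistent.) Add the
images of the $\sigma$-atoms of the body under the resulting assignment. We call
these values and tuples a \emph{block} of $a$. The structure $\bA$ is the
countable limit of this process.

\medskip\noindent\emph{The procedure \texttt{build}.}
This adapts the universal graphs for bounded degree of \cite{HH,DMN}. The new
concern is that distant parts of a match can meet in $X$, so they cannot be
checked independently.

Take a violation $F$ and a substitution $\eta$ of elements of $X$ for some,
possibly none, of its variables. Split $F\eta$ into connected components, two
literals being linked when they share a variable. A literal without variables is
a component by itself. Every component obtained in this way is a \emph{piece}.
For a labelled structure $\mathbf B$, let $\Xi(\mathbf B)$ be the set of pieces
that have a match in $\mathbf B$. A set $\Xi$ of pieces is \emph{admissible} if
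\begin{itemize}
\item it contains every piece $W(a)$ or $\neg W(a)$, with $a\in X$, that is true
of the label of $a$; and
\item there are no $F$ and $\eta$ such that all components of $F\eta$ belong to
$\Xi$.
\end{itemize}
Matches of different components can be combined, and $\bI$ is saturated. Hence
$\Xi(\bI)$ is admissible.

The procedure takes $X$, $Q$ and any admissible $\Xi$. In the present proof,
$\Xi=\Xi(\bI)$. Let $\Omega=\{1,\dots,d^{2m}\}\times Q$ be a set of \emph{names},
disjoint from $X$, where $(i,t)$ has label $t$. Consider sequences
\[
e=(\omega;D_1,\dots,D_m),
\]
where $\omega\in\Omega$ and $D_1\subseteq\dots\subseteq D_m$ are sets of at most
$d^m$ tuples over $X\cup\Omega$. Let $[e]$ be the labelled structure with tuples
$D_m$ whose universe consists of $X$, $\omega$ and the names in $D_m$. We call
$e$ a \emph{sketch} if $\Xi([e])\subseteq\Xi$. We write $\nu(e)=\omega$ and
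$D_j(e)=D_j$, and put $\nu(a)=a$ for $a\in X$.

The universe of $\bU$ consists of $X$ and all sketches, with $e$ labelled like
$\nu(e)$. A tuple over $X$ belongs to $\bU$ unless it is a piece outside $\Xi$. A
tuple $R(\bar e)$ that contains a sketch belongs to $\bU$ iff, for all sketches
$e,e'$ in $\bar e$,
\begin{equation}\label{eq:tuple}
R(\nu(\bar e))\in D_1(e)\qquad\text{and}\qquad
D_j(e)\subseteq D_{j+1}(e')\quad(1\le j<m).
\end{equation}

\medskip\noindent\emph{The procedure \texttt{fold}.}
As in \cite{GIM}, we use colours to keep nearby elements apart. By
Subproperty~\ref{sp:unravel} below, at most $d^j$ elements lie within distance
$j$ of a free element of $\bA$, counting the element itself. We can therefore
colour the free elements greedily with $1,\dots,d^{2m}$ so that distinct elements
within distance $2m$ get different colours. Let $\kappa(a)\in\Omega$ consist of
the colour and the label of $a$, and let $\kappa$ be the identity on $X$.

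For a free element $a$, let $\cB_j(a)$ be the set of tuples of $\bA$ that contain
a free element at distance less than $j$ from $a$. Define
\[
f(a)=\bigl(\kappa(a);\ \kappa(\cB_1(a)),\dots,\kappa(\cB_m(a))\bigr),
\]
and let $f$ be the identity on $X$. The structure $\bJ$ consists of the images
under $f$ of the elements and tuples of $\bA$.

\medskip
By Subproperties \ref{sp:unravel}--\ref{sp:fold}, $\bJ$ is a homomorphic image of
a justified structure and a substructure of a saturated one. Its labels are
therefore its types, by Lemma~\ref{lm:labels}. The labels outside $X$ are exactly
those in $Q$, which proves (1) and (2).

For (3), put $K=|X|+2$. We have $|\Omega|\le s^{4m}2^s\le2^{5s^2}$, so
$|X\cup\Omega|\le K^{6s^2}$. Arities are at most $m$, so there are fewer than
$K^{7s^3}$ tuples over $X\cup\Omega$. Each $D_j$ consists of at most $s^{2m}$ of
them, and can be chosen in at most $K^{7s^{2m+3}}$ ways. Thus
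\[
|J|\le|U|\le K^{6s^2}\cdot K^{7s^{2m+4}}\le K^E.\qedhere
\]
\end{proof}

We now verify the three procedures.

\begin{subproperty}[Correctness of \texttt{unravel}]\label{sp:unravel}
The structure $\bA$ is justified, and $\Xi(\bA)\subseteq\Xi(\bI)$. The set of
labels of its free elements is $Q$. Each free element occurs in at most $d$
tuples and has at most $d-1$ neighbours.
\end{subproperty}
\begin{proof}
Let $V\in\lambda(a)$. The block of $a$ for $V$ is a match of a rule for $V$ at
$a$. If it sends a positive literal $W(y)$ to $W(b)$, then $(W,\pi(b))$ has a
lower derivation in $\bI$ than any derivation of $(V,\pi(a))$. Induction on least
height shows that $\bA$ is justified. The inclusion holds because $\pi$ is a
homomorphism. Every free element is a copy of an element of $I\setminus X$, and
every label in $Q$ was introduced at the start.

A free element lies in at most $N$ blocks of its own, and in at most one other
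block, the one that created it. A block has at most $m$ tuples and at most $m$
elements. This gives at most $d$ tuples and $(N+1)(m-1)<d$ neighbours.
\end{proof}

\begin{subproperty}[Correctness of \texttt{build}]\label{sp:build}
For every admissible $\Xi$, the structure $\bU$ is saturated.
\end{subproperty}
\begin{proof}
Suppose that $h$ is a match of a violation $F$ in $\bU$. Let $\eta$ be the
restriction of $h$ to the variables with values in $X$. We show that every
component $G$ of $F\eta$ belongs to $\Xi$, contrary to admissibility.

If $G$ has no variables, it is a tuple of $\bU$ over $X$ or a true view literal.
In both cases it is in $\Xi$. Otherwise $h$ sends all variables of $G$ to
sketches. Choose one such variable $y$ and let $e=h(y)$. We claim that
$\nu\circ h$ is a match of $G$ in $[e]$.

Let $\alpha$ be a $\sigma$-atom of $G$. Since $G$ is connected and view literals
are unary, there are distinct $\sigma$-atoms $\alpha_1,\dots,\alpha_j=\alpha$ of
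$G$ and variables $y=y_1,\dots,y_j$ such that $y_i$ occurs in $\alpha_i$ and, for
$i>1$, in $\alpha_{i-1}$. Here $j\le m$. Applying \eqref{eq:tuple} to
$h(\alpha_j),\dots,h(\alpha_1)$ in turn gives
\[
\nu(h(\alpha))\in D_1(h(y_j))\subseteq D_2(h(y_{j-1}))\subseteq\dots
\subseteq D_j(h(y_1))\subseteq D_m(e).
\]
Every variable of $G$ other than $y$ occurs in a $\sigma$-atom of $G$, so all
values of $\nu\circ h$ on $G$ lie in $[e]$. The view literals are satisfied
because $\nu$ preserves labels. This proves the claim, and so
$G\in\Xi([e])\subseteq\Xi$.
\end{proof}

\begin{subproperty}[Correctness of \texttt{fold}]\label{sp:fold}
For $\Xi=\Xi(\bI)$, the map $f$ sends free elements to sketches and is a
homomorphism from $\bA$ to $\bU$.
\end{subproperty}
\begin{proof}
Let $a$ be free. Then $|\cB_m(a)|\le d\cdot d^{m-1}$. The free elements occurring
in $\cB_m(a)$ are within distance $m$ of $a$, so they have distinct colours.
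Hence $[f(a)]$ is isomorphic, by a map fixing $X$, to a substructure of $\bA$. It
follows that $\Xi([f(a)])\subseteq\Xi(\bA)\subseteq\Xi$, and $f(a)$ is a sketch.

Since $\nu\circ f=\kappa$, the map $f$ preserves labels. Let $R(\bar a)$ be a
tuple of $\bA$. If it lies over $X$, it is not a piece outside $\Xi$, so it
belongs to $\bU$. Otherwise let $a,a'$ be free elements in $\bar a$. Then
$R(\bar a)\in\cB_1(a)$. Also $\cB_j(a)\subseteq\cB_{j+1}(a')$, as $a$ and $a'$
are at distance at most one. Applying $\kappa$ gives \eqref{eq:tuple}.
\end{proof}

The structure $\bU$ depends on $\bI$ only through $X$, $Q$ and $\Xi$. This lets
us test for the existence of $\bI$ without guessing it.

\begin{proposition}\label{pr:test}
Let a view set of size at most $n$, a finite labelled set $X$ and a set
$Q\subseteq T$ be given, with $X$ or $Q$ non-empty. In deterministic time
$2^{(n(|X|+2))^{O(m)}}$ one can decide whether some structure containing $X$
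gives the elements of $X$ their labels as types, and has exactly the types in $Q$
outside $X$.
\end{proposition}
\begin{proof}
For each admissible $\Xi$, construct $\bU$. As long as there are $a$ and
$V\in\lambda(a)$ such that $(V,a)$ has no derivation in the current structure,
delete $a$ and its tuples. Accept if, for some $\Xi$, all of $X$ survives and so
does a sketch of each label in $Q$.

What survives is justified, and it is saturated by Subproperty~\ref{sp:build}. So
acceptance is correct by Lemma~\ref{lm:labels}. Conversely, let $\bI$ be a
structure as required. For $\Xi=\Xi(\bI)$, the structure $\bU$ has the justified
substructure $\bJ$ constructed above. No element of $\bJ$ is ever deleted, so we
accept.

There are at most $n(m+1)(|X|+1)^m$ pieces. For each set of pieces, testing
admissibility, constructing $\bU$ and performing the deletions take time
polynomial in $n$ and $(|X|+2)^{Em}$.
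\end{proof}

\section{Extending the Query Language}\label{sec:count}

We turn to the languages with counting terms.

\begin{theorem}\label{th:count}
A sentence of size $n$ that has a finite model has one of size at most
$2^{n^{O(m)}}$ if it is in $\uvlin$, at most $\exp_2(O(n+m\log n))$ if it is in
$\uvc$, and at most $\exp_3(O(n))$ if it is in $\uvpa$.
\end{theorem}

\begin{theorem}\label{th:complexity}
\leavevmode
\begin{enumerate}
\item Satisfiability for $\uveq$ and finite satisfiability for $\uvlin$ are
2-EXPTIME-complete. For each fixed bound on the length of rules, both are
NEXPTIME-complete.
\item Finite satisfiability for $\uvc$ is 2-NEXPTIME-complete.
\item Finite satisfiability for $\uvpa$ is 3-NEXPTIME-complete.
\end{enumerate}
The lower bounds hold for conjunctive views. In (2) and (3) they hold for
conjunctive views of length at most $15$ over relations of arity at most two.
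\end{theorem}

This section proves the upper bounds. The idea is that the classes of a model
split into small ones, which go into $X$, and ones that can be enlarged together
without falsifying the query.

Let $c,M\ge1$. A subset of $\NN^r$ is \emph{$(c,M)$-simple} if it is defined by a
Boolean combination of congruences $y_i\equiv j\pmod M$ and integer inequalities
$a\cdot y\le b$ with $\|a\|_\infty\le c$ and $|b|\le M$. Any linear congruence
modulo a divisor of $M$ can be written in this way. A $(c,M)$-simple set is also
$(c',M')$-simple whenever $c\le c'$ and $M$ divides $M'$. The next lemma is a
form of Cooper's quantifier elimination \cite{Cooper}, with bounds like those of
Oppen \cite{Oppen}.

\begin{lemma}\label{lm:project}
If $S\subseteq\NN^{r+1}$ is $(c,M)$-simple, then $\{y:\exists z\,(y,z)\in S\}$ is
$(2c^2,\,3c^2c!\,M)$-simple. Each member $y$ of this set has a witness
$z\le2cM+c\|y\|_1$.
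\end{lemma}
\begin{proof}
Let $z$ be the least witness for $y$. If $z\ge M$, then $z-M$ satisfies the same
congruences and is not a witness. So some inequality $a\cdot y+\alpha z\le b$
changes its truth value between $z-M$ and $z$. Then $\alpha\ne0$ and
$|a\cdot y+\alpha z-b|\le cM$. After a change of signs if necessary, we have
\[
\alpha z=e-a\cdot y\qquad\text{with}\quad
1\le\alpha\le c,\quad\|a\|_\infty\le c,\quad|e|\le2cM .
\]
If $z<M$, this holds with $\alpha=1$ and $a=0$. The bound on $z$ follows.

The projection is thus the union, over all such $(\alpha,a,e)$, of the sets of
$y$ for which $(e-a\cdot y)/\alpha$ is a natural number and a witness. Substitute
this expression for $z$ and multiply by $\alpha$. The resulting inequalities have
coefficients at most $2c^2$ and constants at most $3c^2M$ in absolute value, and
all moduli divide $c!\,M$.
\end{proof}

\begin{lemma}\label{lm:simple}
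For each $\uvpa$ sentence $\phi$ of size $n$ there is a $(c,M)$-simple set
$S_\phi\subseteq\NN^T$ such that a finite structure satisfies $\phi$ iff its
census is in $S_\phi$. Here $c\le\exp_2(O(n))$ and $M\le\exp_3(O(n))$. If $\phi$
is in $\uvc$, then $c=2^n$ and $M\le n4^n$. If $\phi$ is in $\uvlin$, then
moreover all but at most $n$ of the inequalities have the form $\pm v_t\le b$.
\end{lemma}
\begin{proof}
Rename bound variables apart, and read $\exists^{\ge k}y\,\chi$ as
$k-\#y.\chi\le0$. For each subformula $\psi$ and each shape $\gamma$ of the
element variables in scope, we define a set $S_{\psi,\gamma}$. An assignment of
shape $\gamma$ will satisfy $\psi$ iff $(v,\bar z)\in S_{\psi,\gamma}$, where $v$
is the census and $\bar z$ lists the values of the number variables in scope.

The shape decides $V(x)$ and $x=y$. Connectives become Boolean operations, and
$\exists z$ becomes projection. Consider an atom $\tau\le0$ or
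$\tau\equiv0\pmod k$. Distinguish cases according to membership in the finitely
many sets $S_{\chi,\gamma'}$, where $\#y.\chi$ is one of the terms $\tau_i$ and
$\gamma'$ extends $\gamma$ to $y$. In each case, $\#y.\chi$ equals a fixed number
of old values plus the sum of $v_t-\gamma_t$ over a fixed set of types. So in
each case $\tau$ is an affine function of $(v,\bar z)$, with coefficients at most
$2^n$ and constant at most $n2^n$ in absolute value.

Let $c_0=2^n$, and let $M_0\le n4^n$ be $n2^n$ times the product of the moduli in
$\phi$. Put $c_{j+1}=2c_j^2$ and $M_{j+1}=3c_j^2c_j!\,M_j$. By induction and
Lemma~\ref{lm:project}, $S_{\psi,\gamma}$ is $(c_j,M_j)$-simple when number
quantifiers are nested at most $j$ deep in $\psi$. Finally
$c_n\le2^{(n+1)2^n}$, and hence $M_n\le\exp_3(O(n))$.

For $\uvlin$, each term $\#y.V(y)$ equals $\sum_{t\ni V}v_t$ whatever the shape,
so the linear atoms give at most $n$ inequalities. The quantifiers give
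inequalities $\sum_{t\in T'}v_t\ge b$ with $b\le M_0$. Over $\NN$, each of these
is a Boolean combination of inequalities $v_t\ge b'$ with $0\le b'\le M_0$.
\end{proof}

\begin{lemma}\label{lm:ray}
Let $S\subseteq\NN^T$ be $(c,M)$-simple. Let $\Delta\ge1$ bound the absolute
values of all subdeterminants of the coefficient matrix of its inequalities, and
put $B=3|T|\Delta M$. For every $v\in S$ there are $u,w\in\{0,\dots,B\}^T$ such
that
\begin{enumerate}
\item for all $k\in\NN$, the vector $u+kw$ is in $S$ and has the same support as
$v$; and
\item $u_t=v_t$ whenever $w_t=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define a polyhedron $P$ as follows. For each inequality $a\cdot y\le b$, impose
whichever of $a\cdot y\le b$ and $a\cdot y\ge b+1$ holds at $v$. Also impose
$y_t=0$ if $v_t=0$, and $y_t\ge1$ otherwise. The subdeterminants are still
bounded by $\Delta$. As $P$ lies in the non-negative orthant, it is the sum of
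the convex hull of its vertices and the cone of its extreme rays
\cite[Chapter~8]{Schrijver}. By Cramer's rule, the vertices have entries at most
$|T|\Delta(M+1)$, and the rays have generators in $\{0,\dots,\Delta\}^T$.
Carath\'eodory's theorem gives $v=q+\sum_j\mu_jg_j$, where $q$ is a convex
combination of vertices, the $g_j$ are at most $|T|$ such generators, and
$\mu_j>0$. Put
\[
u=v-\sum_jM\lfloor\mu_j/M\rfloor\,g_j,\qquad w=M\sum_jg_j .
\]
Their entries are at most $B$. Each $u+kw$ is an integer point of $P$ congruent
to $v$ modulo $M$, which gives (1). If $w_t=0$, then every $g_j$ vanishes at $t$,
which gives (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:count}]
For $S_\phi$ we may always take $\Delta=(|T|c)^{|T|}$. For $\uvlin$ we may take
$\Delta=(nc)^n$, by expanding determinants along the unit rows. So $B$ is at most
$2^{O(n^2)}$, $\exp_2(O(n))$ and $\exp_3(O(n))$ for the three languages
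respectively. Put $k^*=(|T|B+2)^E$.

Let $v$ be the census of a finite model, and take $u,w$ from Lemma~\ref{lm:ray}.
Let $X$ be the union of the classes with $w_t=0$. Then $|X|\le|T|B$, and the
types outside $X$ are exactly those with $w_t>0$. Theorem~\ref{th:main} gives a
structure whose census equals $u_t$ where $w_t=0$, and lies between $1$ and $k^*$
elsewhere. By Lemma~\ref{lm:clone}, some structure has census $u+k^*w$. It
satisfies $\phi$ and has at most $|T|B(1+k^*)$ elements. As $E\le n^{O(m)}$, the
bounds follow.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:complexity}]
By Corollary~\ref{cor:eq}, the bounds for $\uveq$ follow from those for $\uvlin$.

For the nondeterministic bounds, guess a structure $\bJ$ of the size given by
Theorem~\ref{th:count}, compute its views and evaluate $\phi$. Without number
quantifiers this takes time $(|J|+2)^{O(n)}$. For $\uvpa$, apply
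Lemma~\ref{lm:project} to the sets $S_{\psi,\gamma}$. It lets us restrict each
$\exists z$ to $z\le2cM+cY$, where $Y$ is $|J|$ plus the sum of the number
variables in scope. There are at most $n$ nested quantifiers, so all values, and
the running time, are bounded by $\exp_3(O(n))$.

For the deterministic bound, let $\phi$ be in $\uvlin$, and take $B$ and $k^*$ as
above. Run through the doubly exponentially many pairs
$u,w\in\{0,\dots,B\}^T$ with $u+w\ne0$, and accept if one of them passes two
tests. First, $\phi$ must hold when the view symbols are read as unary relations
with census $u+k^*w$. Second, the algorithm of Proposition~\ref{pr:test} must
accept when $Q$ is the support of $w$ and $X$ has $u_t$ elements labelled $t$ for
each $t\notin Q$. The previous proof shows that a finite model provides such a
pair, and that such a pair provides a model with census $u+k^*w$. Since
$|X|\le2^{O(n^2)}$, both tests take doubly exponential time.
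\end{proof}

\section{Lower Bounds}\label{sec:lower}

All views in this section are conjunctive. We identify each unary relation $P$
with the view $V_P(x)\leftarrow P(x)$. A $\ucv$ formula $\psi(x)$ may be used in
a view body, by naming it with a fresh unary relation $P$ and adding the conjunct
$\forall x(P(x)\leftrightarrow\psi(x))$. To \emph{forbid} a conjunction of atoms
is to assert that a view with this body is empty.

\subsection{Equality}

The hardness claims in Theorem~\ref{th:complexity}(1) follow from known results,
and already hold for $\ucv$. Views of length one give equality-free monadic first
order logic, which is NEXPTIME-hard \cite{Lewis}. For unbounded length, we use
Lutz's theorem that entailment of Boolean conjunctive queries by $\mathcal{ALCI}$
knowledge bases is 2-EXPTIME-hard \cite{Lutz}. Name every subconcept by a unary
relation. Existential restrictions along roles and inverse roles are then
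conjunctive views, and the TBox becomes a $\ucv$ sentence. Assert that the ABox,
with variables for individuals, has a match; by cloning, it does not matter
whether individuals are distinct. Finally, forbid the query. The result is
satisfiable iff the query is not entailed.

The size bound in Corollary~\ref{cor:eq} is also tight.

\begin{proposition}\label{pr:exponent}
For $r\ge2$ and $j\ge1$ there is a satisfiable $\uveq$ sentence of size
$O(r+j^2)$, with conjunctive views of length $O(j)$, all of whose models have at
least $2^{r^j}$ elements.
\end{proposition}
\begin{proof}
Assert that each of $P_0,\dots,P_{r-1}$ has exactly one element, and write $i$
for the element of $P_i$. Assert that $S(i,i+1)$ holds for $i<r-1$, and that for
every $x$ and $i$ some $y$ satisfies $R(x,i,y)$. Assert that $\nm{Root}$ is
non-empty and that each of its elements has an $F$-successor in $\nm{Root}$. Let
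$\nm{Path}(x,\bar a,y)$ abbreviate
\[
\nm{Root}(x),R(x,a_1,x_1),R(x_1,a_2,x_2),\dots,R(x_{j-1},a_j,y).
\]
Using unary relations $\nm{Bit}$ and $\nm{Carry}$, forbid the following:
\begin{enumerate}
\item $\nm{Path}(x,\bar a,y),\nm{Path}(x,\bar a,y')$, where $y$ and $y'$ differ
on $\nm{Bit}$ or $\nm{Carry}$;
\item $\nm{Path}(x,\bar a,y),P_0(a_1),\dots,P_0(a_j),\neg\nm{Carry}(y)$;
\item $\nm{Path}(x,\bar a,y),\nm{Path}(x,\bar a',y')$, where $\bar a'$ follows
$\bar a$ and $\nm{Carry}(y')$ differs from $\nm{Bit}(y)\wedge\nm{Carry}(y)$;
\item $F(x,x'),\nm{Path}(x,\bar a,y),\nm{Path}(x',\bar a,y')$, where
$\nm{Bit}(y')$ differs from $\nm{Bit}(y)\oplus\nm{Carry}(y)$.
\end{enumerate}
In (3), ``follows'' stands for $j$ alternatives, one for each position $g$. The
two sequences use the same variables before $g$, satisfy $S(a_g,a'_g)$, and
satisfy $P_{r-1}(a_i),P_0(a'_i)$ for $i>g$. Each condition on $\nm{Bit}$ and
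$\nm{Carry}$ stands for at most $16$ alternatives. So we forbid $O(j)$
conjunctions of length $O(j)$.

By (1), a root determines one bit and one carry at each of the $r^j$ addresses
$\bar a\in\{0,\dots,r-1\}^j$. By (2) and (3), the carry is the conjunction of the
bits at all lexicographically earlier addresses. By (4), an $F$-step between
roots adds one to the number formed by these bits, modulo $2^{r^j}$. Hence there
are at least $2^{r^j}$ roots. For a model, take disjoint infinite $r$-ary trees,
one below each digit $i$ and one below a root for each number, and set the bits
and carries at depth $j$ as intended.
\end{proof}

For $r\ge j^2$ this is a lower bound of the form $2^{n^{\Omega(m)}}$. By the
bound $2^{O(nE)}$ in Corollary~\ref{cor:eq}, the exponent in
Theorem~\ref{th:main} cannot be lowered to $s^{o(m)}$.

\subsection{A ladder of squares}

The remaining lower bounds use one family of structures. Fix $k\ge2$, and put
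$\ell^*=2^k-1$ and $K_\ell=2^{2^\ell}$. The structure $\bM_k$ has \emph{levels}
$0,\dots,\ell^*$, where level $\ell$ is a copy of $\ZZ_{K_\ell}$. Unary relations
$B_1,\dots,B_k$ give the level $\ell(x)$ of an element in binary. On each level,
$S$ is the cyclic successor and $Z$ marks zero. For $x$ on a level $\ell>0$,
write $x=a+K_{\ell-1}b$ with $0\le a,b<K_{\ell-1}$. The binary relations $L$ and
$H$ link $x$ to its low digit $a$ and its high digit $b$ on level $\ell-1$.

Views cannot say that these relations are functions, since they contain no
inequality. We get round this by letting each level act as a table of the unequal
pairs of the level below. Let $\nm{Bot}$ and $\nm{Top}$ name levels $0$ and
$\ell^*$, and let $\nm{Off}(w)$ name $\neg\exists a\,(L(w,a)\wedge H(w,a))$. The
$\ucv$ sentence $\Lambda_k$ says the following.

\begin{description}
\item[(A1)] $\nm{Top}$ is non-empty, $S$ stays within a level, and $L$ and $H$
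lead from a level to the one immediately below.
\item[(A2)] Each element of level $0$ has an $S$-successor that differs from it
on $Z$.
\item[(A3)] Above level $0$, $Z(x)$ holds iff
$\exists a,b\,(L(x,a)\wedge Z(a)\wedge H(x,b)\wedge Z(b))$.
\item[(A4)] Each $x$ above level $0$ is in one of the views
\begin{align*}
V_1(x)&\leftarrow S(x,x'),L(x,a),S(a,a'),L(x',a'),\neg Z(a'),H(x,b),H(x',b),\\
V_2(x)&\leftarrow S(x,x'),L(x,a),S(a,a'),L(x',a'),Z(a'),H(x,b),S(b,b'),H(x',b').
\end{align*}
\item[(A5)] For $P\in\{S,L,H\}$, the conjunction
$P(x,y),P(x,y'),\nm{Bot}(y),Z(y),\neg Z(y')$ is forbidden.
\item[(A6)] For $P\in\{S,L,H\}$ and $P'\in\{L,H\}$, the following is forbidden:
\[
P(x,y),P(x,y'),P'(y,a),P'(y',a'),L(w,a),H(w,a'),\nm{Off}(w).
\]
\end{description}

To express (A1), name the carries and the bits of $\ell(x)+1$ by $O(k)$ formulas
of constant size. Then forbid, one bit at a time, edges whose ends have the wrong
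bits, and forbid $L$- and $H$-edges into $\nm{Top}$. Thus $\Lambda_k$ has size
$O(k)$, and its views have length at most $15$.

With the naming relations added, $\bM_k$ satisfies $\Lambda_k$. For (A5) and
(A6), note that its binary relations are partial functions. A match would
therefore have $y=y'$, and in (A6) also $a=a'$, contradicting the last literal.

\begin{lemma}\label{lm:rigid}
In a model of $\Lambda_k$ every level is non-empty. If each level $\ell$ has at
most $K_\ell$ elements, then the model is isomorphic to $\bM_k$.
\end{lemma}
\begin{proof}
The first claim follows from (A1) and (A4), going down from the top. For the
second, we prove two statements by induction on $\ell$:
\begin{enumerate}
\item[(i)] level $\ell$ can be identified with $\ZZ_{K_\ell}$ so that $Z$ and the
edges leaving its elements are as in $\bM_k$;
\item[(ii)] for $P\in\{S,L,H\}$, no element has two $P$-successors on level
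$\ell$.
\end{enumerate}
By (A2) and the size bound, level $0$ consists of one element in $Z$ and one
outside it. Then (A5) gives (ii), and (A2) gives (i).

Let $\ell>0$ and $K=K_{\ell-1}$. By (A1), (A4) and (ii) for $\ell-1$, each $x$ on
level $\ell$ has exactly one $L$-successor $a$ and one $H$-successor $b$. Put
$\val(x)=a+Kb$. By (A4) and (i) for $\ell-1$, the element $x$ has an
$S$-successor $x'$ with $\val(x')\equiv\val(x)+1\pmod{K^2}$. So $\val$ maps the
level onto $\ZZ_{K^2}$, and the size bound makes it a bijection.

Suppose that some element has distinct $P$-successors $y,y'$ on level $\ell$.
Their values differ, so for some $P'\in\{L,H\}$ their $P'$-successors $a,a'$ are
distinct. The element $w$ with value $a+Ka'$ then satisfies $\nm{Off}$, contrary
to (A6). This proves (ii). In particular, $x'$ above is the only $S$-successor of
$x$. Together with (A3), this proves (i).
\end{proof}

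It follows that Theorem~\ref{th:shrink} needs all three exponentials.

\begin{theorem}\label{th:triple}
Take the views of $\Lambda_k$, for which $s=O(k)$ and $m\le15$. Every structure
that has the same non-empty classes as $\bM_k$, none larger than in $\bM_k$, has
at least $\exp_3(k-1)$ elements.
\end{theorem}
\begin{proof}
Such a structure satisfies $\Lambda_k$ by Lemma~\ref{lm:threshold}. Levels are
unions of classes, so Lemma~\ref{lm:rigid} applies. The top level has
$\exp_2(2^k-1)\ge\exp_3(k-1)$ elements.
\end{proof}

\subsection{Counting and arithmetic}

Call a sentence a \emph{cap} for $\Lambda_k$ if it holds in some expansion of
$\bM_k$, and if in every finite model of it and $\Lambda_k$ each level $\ell$ has
at most $K_\ell$ elements.

\begin{lemma}\label{lm:cap}
A cap can be constructed in $\uvc$ in time polynomial in $2^k$, and in $\uvpa$ in
time polynomial in $k$. Both use only views of length one.
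\end{lemma}
\begin{proof}
For $\uvc$, use $2^k$ fresh unary relations to give each element a number
$\rk(x)$ in binary. Assert that $\rk(x)\le2^{\ell(x)}$ for all $x$, and that each
level has at most one element of rank $0$. For every $x$ of positive rank, assert
\[
\#y.\bigl(\ell(y)=\ell(x)\wedge\rk(y)=\rk(x)\bigr)
=\#y.\bigl(\ell(y)=\ell(x)\wedge\rk(y)<\rk(x)\bigr).
\]
By induction on $j$, a level has at most $2^j$ elements of rank at most $j$. So
level $\ell$ has at most $K_\ell$ elements. In $\bM_k$, give zero the rank $0$,
and give every other number its length in binary as rank.

For $\uvpa$ we use a construction of Fischer and Rabin \cite{FR}. It produces, in
time polynomial in $k$, a Presburger formula that holds of $(z_1,z_2,z_3)$ iff
$z_1<2^{2^k}$ and $z_3=z_1z_2$. With it we can express congruence modulo a
variable $q<2^{2^k}$, and can square a residue modulo $q$. A constant number of
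copies of the formula therefore suffice to say that $z'\equiv z^2\pmod q$ for all
$0<q<2^{2^k}$. Let $\nm{Sq}(z,z')$ say that $z'$ is the least such number. Then
$\nm{Sq}(z,z')$ holds iff $z'=z^2\bmod G$, where
$G=\operatorname{lcm}(1,\dots,2^{2^k}-1)$. The cap says that level $0$ has at
most two elements and that
\[
\forall x,x'\,\Bigl(\ell(x')=\ell(x)+1\rightarrow
\nm{Sq}\bigl(\#y.(\ell(y)=\ell(x)),\ \#y.(\ell(y)=\ell(x'))\bigr)\Bigr).
\]
All levels are non-empty and $\nm{Sq}(z,z')$ implies $z'\le z^2$, so the size
bounds follow. Moreover, $\operatorname{lcm}(1,\dots,r)\ge2^r$ for $r\ge7$
\cite{Nair}. Hence $G>K_{\ell^*}$, and the cap holds in $\bM_k$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:complexity}(2) and (3)]
Let $j\in\{2,3\}$, and take a language in $j$-NEXPTIME. We use the standard
reduction to tilings \cite[Theorem~6.1.2]{BGG}. It provides a finite set of tiles
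with horizontal and vertical compatibility relations, a polynomial $q$ with
$q(r)\ge r$, and a polynomial time map from inputs of length $r$ to sequences of
tiles $d_0,\dots,d_{r-1}$. For every $K\ge\exp_j(q(r))$, the input is in the
language iff the torus $\ZZ_K\times\ZZ_K$ has a compatible tiling with $d_i$ at
$(i,0)$ for all $i<r$.

If $j=2$, take the least $k\ge2$ with $2^k-2\ge q(r)$. If $j=3$, take $k=q(r)+2$.
In both cases $K=K_{\ell^*-1}$ is large enough, and the corresponding cap is
constructed in time polynomial in $r$. By Lemma~\ref{lm:rigid}, the finite models
of $\Lambda_k$ and the cap are, up to isomorphism, expansions of $\bM_k$. Their
top level is the torus, with $L$ and $H$ as coordinates.

Add a unary relation for each tile. Assert that each top element carries exactly
one tile and that other elements carry none. For each horizontally incompatible
pair $d,d'$, forbid
\[
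d(x),L(x,a),H(x,b),S(a,a'),L(x',a'),H(x',b),d'(x').
\]
Treat vertical pairs in the same way, with $L$ and $H$ exchanged. Finally, let
$C_0(x)$ name $\nm{Top}(x)\wedge Z(x)$, let $C_{i+1}(x)$ name
$\exists y\,(C_i(y)\wedge S(y,x))$, and assert
$\forall x\,(C_i(x)\rightarrow d_i(x))$ for $i<r$. The whole conjunction has a
finite model iff the tiling exists.
\end{proof}

The proof of (2) uses counting only to say that two definable sets have the same
size.

\section{Applications}\label{sec:app}

\subsection{Containment and Dependencies}

A query $Q_1(\bar x)$ is contained in $Q_2(\bar x)$ under a constraint $C$ iff
$C\wedge\exists\bar x\,(Q_1\wedge\neg Q_2)$ is unsatisfiable. Containment and
implication are therefore decidable in 2-EXPTIME for $\uveq$, and over finite
databases for $\uvlin$. This covers the view containment dependencies of
\cite[Section~6]{BDT}, now with recursive views and with constraints such as the
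two in the introduction.

\subsection{Realisable View Instances}

A structure over the unary vocabulary $\cV$ is \emph{realisable} if it results
from evaluating the views on some $\sigma$-structure with the same universe.

\begin{theorem}\label{th:define}
From a view set one can compute a first order sentence with equality over $\cV$
whose models, finite or infinite, are exactly the realisable structures.
\end{theorem}
\begin{proof}
List the censuses $v$ of all structures within the size bound of
Theorem~\ref{th:shrink}. For each $v$, write the sentence saying that class $t$
is empty if $v_t=0$ and has at least $v_t$ elements otherwise. Take the
disjunction. Every realisable structure satisfies it by Theorem~\ref{th:shrink},
and each of its models is realisable by Lemma~\ref{lm:clone}.
\end{proof}

So views can be eliminated from any query that does not mention $\sigma$: read
them as unary relations and conjoin this sentence. A decidable logic that is
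effectively closed under such conjunctions therefore stays decidable over views.
One example is two-variable logic with counting \cite{GOR}, with binary relations
of its own that do not occur in the rules. Another, over finite databases, is the
logic of quantified sets with Presburger constraints on their sizes \cite{KR}.

\subsection{The Unary Negation Fragment}

This fragment \cite{tCS} is built from relational atoms and equalities by
$\wedge$, $\vee$, $\exists$ and negation of formulas with at most one free
variable.

\begin{corollary}
Let $\phi$ be a unary negation sentence of size $n$ with a model $\bI$. Then
$\phi$ has a model of size at most $\exp_3(O(n))$ that realises the same
combinations of the unary relations of $\phi$ as $\bI$, none of them more often.
\end{corollary}
\begin{proof}
Introduce a view for each unary relation, an empty view, and its complement
$\nm{All}$. Working from the inside out, introduce a view $V_\psi(y)$ for each
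negated subformula $\neg\psi$, and finally for $\psi=\phi$. If $\psi$ is a
sentence, $y$ is a dummy variable. To define $V_\psi$, replace the maximal
negated subformulas of $\psi$ by negated view literals, quantifying dummy
variables existentially. Write the result as a disjunction of existentially
quantified conjunctions, eliminate equalities by substitution, and add
$\nm{All}(y)$ to each body. There may be exponentially many rules, but $s=O(n)$,
and the bound in Theorem~\ref{th:shrink} does not depend on the number of rules.
The structure it provides satisfies $\phi$, since $V_\phi$ remains non-empty.
\end{proof}

\section{Related Work}\label{sec:related}

Ten Cate and Segoufin \cite{tCS} observed that $\ucv$ is expressible in the unary
negation fragment. They proved 2-EXPTIME-completeness for that fragment and for
its fixed point extension, which contains monadic Datalog. Guarded negation
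\cite{BtCS} is more general still. In view of these results and \cite{Lutz}, we
claim no novelty for the complexity of $\ucv$ itself or for the decidability of
recursive views. The latter does contradict Theorem~5.4 in the arXiv version of
\cite{BDT}, which asserts undecidability for unary recursive views. The sketch
given there removes the inequalities that the underlying reduction uses to make
its relations functional.

Benedikt et al.\ \cite{BBCPV} handle relations with fully known contents by
translating them into guarded negation with constants. The bare decidability of
$\uveq$ over conjunctive views could also be obtained in this way, by guessing
the small classes and then cloning, although we have not seen it stated. The
bounds obtained by that route are exponential in the number of named elements.
Likewise, Lutz and Mani\`ere \cite{LM} prove analogues of Theorems~\ref{th:main}
and~\ref{th:shrink} for the guarded fragment, with an exponential and a tower of
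exponentials respectively, and show that non-elementary size is unavoidable
there. Our upper bounds for $\uvc$ and $\uvpa$, and the elementary bound in
Theorem~\ref{th:shrink}, rest on the dependence on $|X|$ being polynomial.

The closest precedents for that dependence come from description logics.
Bienvenu, Mani\`ere and Thomazo \cite{BMT} and Lutz, Mani\`ere and Nolte
\cite{LMN} unravel a model around a fixed part and then identify elements with
similar neighbourhoods. In \cite{LMN} this gives countermodels of polynomial size
for a fixed $\mathcal{ALCHI}$ ontology and query. Gogacz,
Ib\'a\~nez-Garc\'ia and Murlak \cite{GIM} use coloured neighbourhoods to obtain
finite countermodels in the presence of nominals. Theorem~\ref{th:main} follows
the same plan, but allows relations of any arity, cyclic existential requirements
and recursion. Finite structures that receive homomorphisms from all
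bounded-degree structures avoiding given patterns go back to H\"aggkvist and Hell
\cite{HH}; see also \cite{DMN,Madelaine}. The blocks of \texttt{unravel} play the
role of the justification sets in \cite{BDT}.

Global cardinality constraints have been studied for description logics
\cite{BBR} and for two-variable logics \cite{BLPT}. These formalisms can count
the neighbours of an element, which our languages cannot, but they lack arbitrary
conjunctive views. Tobies \cite{Tobies} used an upper bound on cardinality to
force a torus, and the lower bounds of \cite{LM} use minimisation to build larger
and larger structures from smaller ones. Our ladder draws on both ideas. It has
to manage without functionality and without guarded quantification over tuples,
which is the purpose of (A6).

\section{Summary and Further Work}\label{sec:summary}

We have shown that a bounded model for unary views can retain any finite set of
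elements, at a polynomial cost for fixed views. This settles the equality
conjecture of \cite{BDT} and, with the lower bounds of Section~\ref{sec:lower},
gives the classification in Table~\ref{tab:summary}. Equality has to stay outside
the views, since inequalities in view bodies lead to undecidability
\cite[Theorem~5.1]{BDT}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}\hline
Language & Structures & Model size & Complete for\\ \hline
$\uveq$ & all, or finite & $2^{n^{O(m)}}$ & 2-EXPTIME\\
$\uvlin$ & finite & $2^{n^{O(m)}}$ & 2-EXPTIME\\
$\uvc$ & finite & $\exp_2(O(n+m\log n))$ & 2-NEXPTIME\\
$\uvpa$ & finite & $\exp_3(O(n))$ & 3-NEXPTIME\\ \hline
\end{tabular}
\caption{Satisfiability over unary views, for size $n$ and rule length $m$.}
\label{tab:summary}
\end{table}

Two questions remain. Our lower bounds for counting use views of length $15$, and
we do not know the least length for which they hold. Also, adding set quantifiers
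to $\uvpa$ preserves decidability by Theorem~\ref{th:define}, but we have not
determined the resulting complexity.

\end{document}
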